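# A Short Proof of Selection Consistency for One Covariate at a Time Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidate regressors are numerous, it is convenient to test them separately. The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran tests each of $n$ covariates at nominal level $p/n^{\delta}$. Their main theorem says that it retains all signals and no noise variables, except with probability of order $n^{1-\delta}$. This paper gives a short proof in the same setting. There, $n$ is at most polynomial in the sample size, tails are of exponential type, and the signals are fixed in number and have nonzero net effects. The covariates are martingale differences with constant conditional covariances and are independent of the errors. The noise variables are independent of the signals and have variances bounded away from zero. The proof conditions on the dependent variable and applies Lindeberg's replacement argument to the logistic function. It also shows that the probability of selecting a given noise variable is asymptotically equivalent to $p/n^{\delta}$.

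## 1 Introduction

Screening covariates by their marginal association with a target variable is a standard way of handling large data sets. Fan and Lv (2008) rank covariates by correlation, and Zhao and Li (2012) use normal quantiles as thresholds to control the false positive rate. Chudik, Kapetanios and Pesaran (2016), henceforth CKP, use such thresholds for model selection. Their central result, Theorem 4, concerns the event $\mathcal A_0$ that every signal and no noise variable is selected. For a sample of size $T$, it states that

$$\Pr(\mathcal A_0)\ge 1-C_0n^{1-\delta}-\exp(-C_1T^{C_2}), \tag{1}$$

and it bounds the upper tail of the number of selected covariates.

The original proof rests on seventeen lemmas. Some of them serve to allow further conditioning variables. Even without those, the argument needs a Freedman-type inequality with a nearly sharp constant for unbounded martingales, a version for products, concentration of both variance estimates in the $t$-ratio, and a lemma combining these. The resulting bound on the probability of selecting any noise variable is of order $n^{1-\varkappa\delta}$, for each $\varkappa<1$ (see equations (22) and (29) of CKP). This gives consistency when $\delta>1$, but it falls short of the rate stated in (1).

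Later work covers multi-stage selection (Chudik, Kapetanios and Pesaran, 2018), unstable parameters (Chudik, Pesaran and Sharifvaghefi, 2024) and boosting (Kapetanios, Sarafidis and Ventouri, 2026), again through exponential inequalities. The rate in (1), however, calls for the Gaussian tail up to a constant factor. Estimates of this kind for martingales were obtained by Račkauskas (1995) and, by a change of measure, by Grama and Haeusler (2000) and Fan, Grama, Liu and Shao (2019). These are substantial theorems. They assume almost sure bounds on the increments or their higher conditional moments, whereas the tail condition of CKP is unconditional.

The present paper proves the whole of Theorem 4 of CKP, including the rate in (1), from two elementary lemmas. The hypotheses are those of CKP, with their implicit conventions spelled out in Remark 1. Two observations shorten the argument.

First, the $t$-test is a test on a sample correlation. Given the dependent variable, the test for a noise variable involves a weighted sum of that variable alone, with squared weights that add up to exactly one. The residual variance never has to be analysed, and crude bounds suffice for all sample moments.

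Second, the logistic function is bounded, and its derivatives are bounded by multiples of the function itself. In Lindeberg's argument, the latter property makes the errors relative, while the former disposes of large observations. The Gaussian tail follows without a sharp exponential inequality or a change of measure.

The ingredients have precedents. Holding one variable fixed is the classical route to the null distribution of a correlation coefficient, in the geometric tradition of Fisher (1915). Lemma 1 is the truncation argument of Lesigne and Volný (2001). The replacement method is due to Lindeberg (1922). The closest precursor of Lemma 2 known to me is Eichelsbacher and Löwe (2017), who apply the method to exponential functions and obtain logarithmic tail asymptotics for martingales with bounded increments. Relative errors for independent vectors are treated by Kuchibhotla, Mukherjee and Banerjee (2018), following Bentkus. Functions of logistic type appear in the invariance arguments of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013), and the latter exploit the stability of their derivatives under small shifts.

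Sections 2 and 3 describe the model and the procedure. Section 4 contains the proof, and Section 5 concludes. The two lemmas are proved in the Appendix.

## 2 The Variable Selection Problem

The data are generated by

$$y_t=a+\sum_{j=1}^{k}\beta_jx_{jt}+u_t,\qquad t=1,\dots,T. \tag{2}$$

There are $n$ candidate covariates $x_{1t},\dots,x_{nt}$, where $n\le CT^{\kappa}$ for some $\kappa>0$. Write $\sigma_{ij}=\operatorname{cov}(x_{it},x_{jt})$ and $\sigma_i^2=\sigma_{ii}$. The *net effect* of covariate $i$ is

$$\theta_i=\sum_{j=1}^k\beta_j\sigma_{ij}.$$

The first $k$ covariates are the *signals*. The next $k^*$ are *pseudo-signals*, which may be correlated with the signals. The remaining $n-k-k^*$ are *noise variables*.

### Notation

Limits are taken as $T\to\infty$, and $T$ is assumed large where necessary. All estimates are uniform in $n$, $k^*$, $i$ and $t$. Constants $C,C_0,C_1,\dots$ are positive and may change from line to line. The Euclidean norm is $\|\cdot\|$, the indicator function is $I(\cdot)$, and $\Phi$ is the standard normal distribution function.

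The symbol $\nu_T$ denotes a bound of the form $C\exp(-T^{\gamma})$ with $\gamma>0$, again not always the same one. Multiplying such a bound by a fixed power of $T$ or $n$ gives another.

A family of random variables is *thin-tailed* if, for common constants $C_0,C_1,s>0$, every member satisfies $\Pr(|X|>z)\le C_0\exp(-C_1z^s)$ for all $z>0$. By the union bound, this property is preserved under sums and products of a fixed number of terms. A thin-tailed family has bounded moments of each order, so the Cauchy–Schwarz inequality gives

$$E\left[|X|^m I(|X|>T^{0.01})\right]\le\nu_T\qquad\text{for each fixed } m\ge0. \tag{3}$$

Numerical exponents such as $0.01$ are chosen only for convenience.

## 3 The Multiple Testing Procedure

Fix $0<p<1$ and $\delta>0$. The critical value $c=c_p(n)$ solves $2\Phi(-c)=pn^{-\delta}$. Since $c\ge c_p(1)>0$,

$$pn^{-\delta}=e^{-c^2/2}\sqrt{2/\pi}\int_0^\infty e^{-cz-z^2/2}\,dz\le\rho\,e^{-c^2/2}, \tag{4}$$

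where $\rho<1$ depends only on $p$. In particular, $c=O(\sqrt{\log T})$.

Let $y$ and $x_i$ be the $T\times1$ vectors of observations, and let $M$ be the projection that subtracts the sample mean. In the regression of $y$ on a constant and $x_i$, the $t$-ratio of the slope is

$$t_i=\frac{x_i'My}{\hat\sigma_i\|Mx_i\|},$$

where $T\hat\sigma_i^2$ is the residual sum of squares. OCMT selects covariate $i$ if $|t_i|>c$. A perfect fit counts as $|t_i|=\infty$. Any convention may be used when $My=0$ or $Mx_i=0$.

Define the unit vector

$$w=My/\|My\|.$$

The sample correlation of $x_i$ and $y$ is $r_i=w'x_i/\|Mx_i\|$. Since $T\hat\sigma_i^2=\|My\|^2(1-r_i^2)$, we have $t_i^2=Tr_i^2/(1-r_i^2)$. Hence

$$|t_i|>c\quad\Longleftrightarrow\quad |w'x_i|>b_i,\qquad\text{where } b_i=\frac{c\,\|Mx_i\|}{\sqrt{T+c^2}}. \tag{5}$$

The following assumptions are used.

**Assumption 1** *The error process is independent of the array of covariates.*

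**Assumption 2** *The number of signals $k\ge1$ is fixed. For $i\le k$, $|\beta_i|\le C$ and $|\theta_i|\ge1/C$.*

**Assumption 3** *The variables $x_{it}$ and $u_t$ form a thin-tailed family.*

**Assumption 4** *Let $\mathcal F_t$ be generated by the covariates up to time $t$. Then $E(x_{it}\mid\mathcal F_{t-1})=0$ and $E(x_{it}x_{jt}\mid\mathcal F_{t-1})=\sigma_{ij}$. For each noise variable, $x_i$ is independent of $(x_1,\dots,x_k)$ and $\sigma_i\ge1/C$.*

**Remark 1** These are the parts of Assumptions 1–4 of CKP that are needed, with three conventions of that paper made explicit.

- Independence refers to whole processes, as in the proof of their Lemma 16.
- Covariances do not depend on $t$, as in their equations (3) and (16).
- Noise variances do not degenerate, as is required when the bounds of their Lemma 14 are used uniformly in $i$.

Remark 3 shows that the theorem becomes false if either of the last two conventions is simply dropped. Their Assumption 5, their condition $k^*=o(n)$, and the martingale property and constant variance of $u_t$ are not needed for Theorems 1–3 below.

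## 4 Theoretical Results

Lemma 1 shows that thin-tailed martingale differences have average at most $T^{-1/4}$ in absolute value, except with probability $\nu_T$. Lemma 2 compares the tail of a martingale having small weights with a Gaussian tail. The first lemma is enough for the signals, and the second deals with the noise variables.

### 4.1 The sample moments

The $t$-ratios do not depend on $a$, so set $a=0$. By Assumption 1, adding the entire error process to every $\mathcal F_t$ leaves the conditional moments in Assumption 4 unchanged. In this larger filtration,

$$x_{it},\qquad x_{it}^2-\sigma_i^2,\qquad x_{it}y_t-\theta_i$$

are thin-tailed martingale differences.

Let $\mathcal G$ be the event that $\max_t|y_t|\le T^{0.01}$ and that the time averages of these $3n$ sequences are all at most $T^{-1/4}$ in absolute value. By (3), Lemma 1 and the union bound,

$$\Pr(\mathcal G^c)\le\nu_T. \tag{6}$$

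On $\mathcal G$ we have

$$T^{-1}\|Mx_i\|^2=\sigma_i^2+O(T^{-1/4}),\qquad T^{-1}x_i'My=\theta_i+O(T^{-0.24}). \tag{7}$$

Since $|\theta_1|\ge1/C$, the Cauchy–Schwarz inequality then gives

$$\frac{\sqrt T}{C}\le\frac{|x_1'My|}{\|Mx_1\|}\le\|My\|\le T^{0.51}. \tag{8}$$

The entries of $My$ are at most $2T^{0.01}$ in absolute value. For large $T$, therefore, $\mathcal G$ is contained in the event

$$\mathcal H=\left\{My\ne0,\ \max_t|w_t|\le T^{-0.45}\right\},$$

which depends only on $y$.

### 4.2 True positive rate

Let $i$ be a signal. On $\mathcal G$, (7) and (8) give

$$|w'x_i|=\frac{|x_i'My|}{\|My\|}\ge\tfrac12|\theta_i|\,T^{0.49},\qquad b_i=O(\sqrt{\log T}).$$

**Theorem 1** *In model (2), suppose that Assumptions 1–4 hold and $n\le CT^\kappa$. Then all signals are selected with probability at least $1-\nu_T$.*

**Proof.** By (5) and the last display, every signal is selected on $\mathcal G$ when $T$ is large. Now use (6). ∎

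### 4.3 False positive rate

Let $i$ be a noise variable and put $h=T^{-0.02}$. By (7), $|b_i-c\sigma_i|\le h$ on $\mathcal G$. Thus, on $\mathcal G$,

$$|w'x_i|>c\sigma_i+h\quad\Longrightarrow\quad|t_i|>c\quad\Longrightarrow\quad|w'x_i|>c\sigma_i-h. \tag{9}$$

By Assumptions 1 and 4, $x_i$ is independent of $y$. Conditioning on $y$ therefore fixes $w$ and leaves the law of $x_i$ unchanged. The conditional variance of $w'x_i$ is exactly $\sigma_i^2$, because $\|w\|=1$.

For each value of $y$ in $\mathcal H$, apply Lemma 2 with the weights $w$ and $-w$, at the positive thresholds $c\sigma_i\pm h$. Averaging over $y$, and using (6), (9) and $\mathcal G\subset\mathcal H$, gives

$$(2-o(1))\,\Phi\!\left(-c-\frac{3h}{\sigma_i}\right)-\nu_T\le\Pr(|t_i|>c)\le(2+o(1))\,\Phi\!\left(-c+\frac{3h}{\sigma_i}\right)+\nu_T. \tag{10}$$

**Theorem 2** *Under the conditions of Theorem 1, uniformly over the noise variables,*

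$$\Pr(|t_i|>c)=(1+o(1))\,pn^{-\delta}. \tag{11}$$

*For large $T$ this probability is at most $e^{-c^2/2}$. Hence the expected fraction of the $n-k$ non-signals that are selected is at most $k^*/(n-k)+e^{-c^2/2}$.*

**Proof.** The usual Mills ratio bound says that $\left|\frac{d}{dz}\log\Phi(-z)\right|\le z+1/z$ for $z>0$. Since $0<c_p(1)\le c=O(\sqrt{\log T})$, both normal probabilities in (10) equal

$$\Phi(-c)\exp\left\{O\left(h\sqrt{\log T}\right)\right\}=(1+o(1))\,\Phi(-c).$$

Also $\nu_T=o(n^{-\delta})$, because $n\le CT^\kappa$. This proves (11). The remaining statements follow from (4). ∎

### 4.4 The probability of choosing the pseudo-true model

A model is *pseudo-true* if it contains every signal and no noise variable, so $\mathcal A_0$ is the event that such a model is chosen. Let $\hat k$ be the number of selected covariates and $V$ the number of selected noise variables. Then $\mathcal A_0$ fails only if a signal is missed or $V\ge1$. Moreover, $\hat k-k-k^*\le V$. These two facts yield Theorem 4 of CKP, with an explicit leading constant.

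**Theorem 3** *In model (2), suppose that Assumptions 1–4 hold and $n\le CT^\kappa$. Let $0<p<1$ and $\delta>0$. Then*

$$\Pr(\mathcal A_0)\ge1-(1+o(1))\,p\,n^{1-\delta}. \tag{12}$$

*In particular, (1) holds, and if $\delta>1$ then $\Pr(\mathcal A_0)\to1$ as $n,T\to\infty$. Furthermore, for every $0<\varkappa\le1$ and $j=1,\dots,n-k-k^*$,*

$$\Pr(\hat k-k-k^*>j)\le\frac{n-k-k^*}{j}\left\{\exp\left[-\frac{\varkappa\,c_p^2(n)}{2}\right]+\nu_T\right\}. \tag{13}$$

**Proof.** By Markov's inequality and Theorems 1 and 2, for large $T$,

$$\Pr(\mathcal A_0^c)\le\nu_T+E(V)\le(1+o(1))\,pn^{1-\delta}$$

and

$$\Pr(\hat k-k-k^*>j)\le\frac{E(V)}{j}\le\frac{n-k-k^*}{j}\,e^{-c^2/2}.$$

The finitely many remaining pairs $(n,T)$ are covered by enlarging $C_0$ in (1) and the constant in $\nu_T$ in (13). ∎

**Remark 2** For the Bonferroni choice $\delta=1$, the unspecified constant makes (1) uninformative. In that case (12) still gives $\liminf\Pr(\mathcal A_0)\ge1-p$.

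### 4.5 Allowing for time-varying variances

This subsection is not needed for Theorem 3. Lemma 16 of CKP asks for constant variance on only one side of the regression, and the present argument has similar flexibility.

Let the nonrandom conditional covariances $\sigma_{ij,t}$ depend on $t$, and let $\sigma_{ij}$ now denote their time averages. Suppose instead that $y_t-a$ is a martingale difference sequence with a fixed conditional variance $\sigma_y^2>0$. Set $a=0$ and centre the products in Section 4.1 at their own means. The only change to the proof is that the conditional variance of $w'x_i$ becomes $v_i^2=\sum_tw_t^2\sigma_{ii,t}$.

Apply Lemma 1 to $y_t$, $y_t^2-\sigma_y^2$ and $\sigma_{ii,t}(y_t^2-\sigma_y^2)$, and apply (3) to $y_t$. Outside an event that depends only on $y$ and has probability at most $\nu_T$,

$$\frac1T\sum_t(y_t-\bar y)^2=\sigma_y^2+O(T^{-1/4}),\qquad\frac1T\sum_t\sigma_{ii,t}(y_t-\bar y)^2=\sigma_i^2\sigma_y^2+O(T^{-0.24}).$$

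Hence $v_i=\sigma_i+O(T^{-0.24})$. This moves the arguments of $\Phi$ in (10) by $O(h)$, so Theorems 1–3 continue to hold. The first estimate also supplies the lower bound on $\|My\|$ in (8), so in this case $k=0$ is allowed.

**Remark 3** Some conditions on the variances are indispensable. In both examples below, $n=T$, $k=1$, $k^*=0$ and $\beta_1=1$, and all the $x_{it}$ and $u_t$ are independent with mean zero.

*(a) Variances that move together.* Let the covariates be Gaussian, with variance $3$ at odd dates and $1$ at even dates, and let $u_t$ be standard normal. Then $\sigma_i^2\to2$, while $v_i^2\to7/3$ in probability. Given $y$, the sums $w'x_i$ for $i>1$ are independent $N(0,v_i^2)$ variables. Their maximum is asymptotic to $\sqrt{(14/3)\log n}$, and the thresholds $b_i$ are asymptotic to $\sqrt{4\delta\log n}$. So $\Pr(\mathcal A_0)\to0$ for $1<\delta<7/6$.

*(b) Degenerating variances.* Let the signal be standard normal and the errors standard Laplace. For $i>1$, let $x_{it}=\pm1$ with probability $1/(2i)$ each, and $x_{it}=0$ otherwise. With probability tending to one, a positive fraction of the noise variables have exactly one nonzero observation, and the dates of these observations are independent and uniform. By (5), such a variable is selected if $|w_t|>c/\sqrt T$ at its date. Because of the Laplace tails, a fraction $T^{-o(1)}$ of all dates have this property, with probability tending to one. So $\Pr(\mathcal A_0)\to0$ for every $\delta$.

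## 5 Conclusion

Under Assumptions 1–4 and polynomial growth of $n$, the selection theorem for OCMT follows from identity (5), a crude concentration bound and one replacement argument. The proof reaches the stated rate $n^{1-\delta}$ and shows that each test of a noise variable has its nominal size to first order. The other topics in CKP, namely decaying net effects, post-selection estimation and the iterated procedure, have not been treated here.

## A Appendix

### A.1 Lemmas

The first lemma uses the inequality of Azuma (1967): if martingale differences satisfy $|d_t|\le B$, then

$$\Pr\left(\Big|\sum_{t=1}^Td_t\Big|>z\right)\le2\exp\left(-\frac{z^2}{2TB^2}\right)\qquad\text{for all } z>0.$$

**Lemma 1** *If $d_1,\dots,d_T$ are thin-tailed martingale differences, then $\Pr(|\sum_td_t|>T^{3/4})\le\nu_T$.*

**Proof.** Let $(\mathcal F_t)$ be the filtration, and put

$$\tilde d_t=d_tI(|d_t|\le T^{0.01})-E\left[d_tI(|d_t|\le T^{0.01})\mid\mathcal F_{t-1}\right].$$

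These are martingale differences bounded by $2T^{0.01}$, so Azuma's inequality gives

$$\Pr\left(\Big|\sum_t\tilde d_t\Big|>\tfrac12T^{3/4}\right)\le2\exp(-T^{0.48}/32).$$

Since $E(d_t\mid\mathcal F_{t-1})=0$, (3) gives

$$E|d_t-\tilde d_t|\le2E\left[|d_t|I(|d_t|>T^{0.01})\right]\le\nu_T.$$

By Markov's inequality, $|\sum_t(d_t-\tilde d_t)|$ exceeds $\frac12T^{3/4}$ with probability at most $\nu_T$. ∎

**Lemma 2** *Let $\xi_1,\dots,\xi_T$ be thin-tailed martingale differences with nonrandom conditional variances. Let $w_1,\dots,w_T$ be constants with $|w_t|\le T^{-0.45}$. Put $S=\sum_tw_t\xi_t$ and $h=T^{-0.02}$, and let $Z$ be a centred normal variable with the same variance as $S$. Then, uniformly in the weights and in $b\in\mathbb R$,*

$$(1-o(1))\Pr(Z>b+2h)-\nu_T\le\Pr(S>b)\le(1+o(1))\Pr(Z>b-2h)+\nu_T.$$

**Proof.** Let $\lambda=T^{0.04}$ and

$$g(z)=g_b(z)=\frac1{1+e^{-\lambda(z-b)}}.$$

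Then $g'=\lambda g(1-g)$ and $g'''=\lambda^3g(1-g)(1-6g+6g^2)$. Since $0<g<1$, it follows that

$$g(z+v)\le e^{\lambda|v|}g(z),\qquad|g'''|\le\lambda^3g\le\lambda^3.$$

Taylor's theorem therefore gives, for all real $z$ and $x$,

$$\left|g(z+w_tx)-g(z)-w_tx\,g'(z)-\tfrac12w_t^2x^2g''(z)\right|\le\tfrac12T^{-1.2}g(z)+|x|^3I(|x|>T^{0.01}). \tag{A.1}$$

Indeed, if $|x|\le T^{0.01}$, then $\lambda|w_tx|\le T^{-0.4}$ and the remainder is at most $(e/6)T^{-1.2}g(z)$. Otherwise it is at most $|\lambda w_tx|^3/6\le|x|^3$.

Take independent variables $\zeta_t\sim N(0,E\xi_t^2)$, independent also of the $\xi$'s. Their variances are bounded, so they are thin-tailed, and we may take $Z=\sum_tw_t\zeta_t$. Put

$$m_t=E\,g\Big(\sum_{s\le t}w_s\xi_s+\sum_{s>t}w_s\zeta_s\Big),\qquad U_t=\sum_{s<t}w_s\xi_s+\sum_{s>t}w_s\zeta_s.$$

Thus $m_0=Eg(Z)$ and $m_T=Eg(S)$, while

$$m_t=Eg(U_t+w_t\xi_t),\qquad m_{t-1}=Eg(U_t+w_t\zeta_t).$$

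Given $U_t$, the variables $\xi_t$ and $\zeta_t$ have the same first two moments. Apply (A.1) with $z=U_t$ to each of them and take expectations. The Taylor polynomials cancel, and (3) yields

$$|m_t-m_{t-1}|\le T^{-1.2}Eg(U_t)+\nu_T\le2T^{-1.2}m_{t-1}+\nu_T.$$

The last step holds because $g$ is positive and increasing, and $w_t\zeta_t\ge0$ with probability at least $1/2$, independently of $U_t$. Iterating over $t$, and noting that $(1\pm2T^{-1.2})^T\to1$, gives

$$(1-o(1))\,Eg_b(Z)-\nu_T\le Eg_b(S)\le(1+o(1))\,Eg_b(Z)+\nu_T, \tag{A.2}$$

uniformly in $b$ and in the weights.

Finally, for all $z$ and $b$,

$$I(z>b+h)-e^{-\lambda h}\le g_b(z)\le I(z>b-h)+e^{-\lambda h},$$

and $e^{-\lambda h}=\exp(-T^{0.02})$. Combining this with (A.2) for $g_{b-h}$ gives the upper bound of the lemma. Using $g_{b+h}$ gives the lower bound. ∎

## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

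Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

Chudik, A., G. Kapetanios and M. H. Pesaran (2016). Big data analytics: a new perspective. CESifo Working Paper 5824.

Chudik, A., G. Kapetanios and M. H. Pesaran (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica* 86, 1479–1512.

Chudik, A., M. H. Pesaran and M. Sharifvaghefi (2024). Variable selection in high dimensional linear regressions with parameter instability. arXiv:2312.15494.

Eichelsbacher, P. and M. Löwe (2017). Lindeberg's method for moderate deviations and random summation. arXiv:1705.03837.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70, 849–911.

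Fan, X., I. Grama, Q. Liu and Q.-M. Shao (2019). Self-normalized Cramér type moderate deviations for martingales. *Bernoulli* 25. arXiv:1712.04756.

Fisher, R. A. (1915). Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population. *Biometrika* 10, 507–521.

Grama, I. and E. Haeusler (2000). Large deviations for martingales via Cramér's method. *Stochastic Processes and their Applications* 85, 279–293.

Kapetanios, G., V. Sarafidis and A. Ventouri (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Kuchibhotla, A. K., S. Mukherjee and D. Banerjee (2018). High-dimensional CLT: improvements, non-uniform extensions and large deviations. arXiv:1806.06153.

Lesigne, E. and D. Volný (2001). Large deviations for martingales. *Stochastic Processes and their Applications* 96, 143–159.

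Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15, 211–225.

Račkauskas, A. (1995). Large deviations for martingales with some applications. *Acta Applicandae Mathematicae* 38, 109–129.

Zhao, S. D. and Y. Li (2012). Principled sure independence screening for Cox models with ultra-high-dimensional covariates. *Journal of Multivariate Analysis* 105, 397–411.
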